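# On the breakdown of the NPMLE of a monotone density, and of its equivalence with a Grenander-type estimator, in biased sampling models with narrow windows

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the estimation of a smooth, positive, strictly decreasing density on a compact interval from any number of biased samples of total size $n$. Each sample is confined to a window of width at most $h=h_n$, the windows overlap regularly, and $nh^2\to\infty$. For weight functions ordered by likelihood ratio, we prove that the nonparametric maximum likelihood estimator (NPMLE) and the Grenander-type estimator are asymptotically equivalent if and only if $nh^6\to\infty$, and that the NPMLE is consistent if and only if $nh^3\to\infty$. The ordering is used only for necessity. For $h\ge n^{-1/3}\log^2n$ we identify the bias which separates the two estimators. If $nh^3\to0$, the NPMLE collapses to a point mass. In contrast, the rate of the Grenander-type estimator matches a local minimax lower bound throughout, and when $nh^6\to0$ this estimator is asymptotically normal with the smallest possible variance.

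**MSC2020 subject classifications:** Primary 62G07, 62G20.

**Keywords and phrases:** Asymptotic equivalence, double truncation, effective resistance, inconsistency, shape-constrained estimation, $s$-sample biased sampling.

**Contents**

1. Introduction
2. Setting and notation
3. Limit distribution and optimality of Grenander-type estimator $\tilde g_n$
4. Asymptotic equivalence of $\tilde g_n$ and $\hat g_n$, and its failure
5. Consistency and collapse of the NPMLE $\hat g_n$
6. Linearization of the likelihood equations
7. Examples
8. Discussion

A. Proofs of auxiliary lemmas

## 1. Introduction

A distribution often has to be reconstructed from many partial views of it. Under double truncation, an observation is recorded only if it falls in its own window [6]. In umbrella sampling, many simulations are combined, each concentrated on a narrow range of values [18]. Both lead to the $s$-sample biased sampling model. Given known weight functions $w_i\ge0$, one observes independent variables $X_{i1},\dots,X_{in_i}$ with density
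$$f_i\triangleq w_ig_0/W_i,\qquad W_i\triangleq\int w_ig_0,\qquad i=1,\dots,s.$$
Vardi [20] constructed the unrestricted NPMLE $\mathbb G_n$ of the distribution function $G_0$ of $g_0$. For fixed $s$, its limit theory is due to Gill, Vardi and Wellner [7].

If $g_0$ is decreasing, there are two natural estimators. The monotone NPMLE $\hat g_n$ maximizes
$$L_n(g)\triangleq\prod_{i=1}^s\prod_{l=1}^{n_i}\frac{g(X_{il})}{\int w_ig}$$
over decreasing densities. The Grenander-type estimator $\tilde g_n$ is the left derivative of the least concave majorant of $\mathbb G_n$. For one unbiased sample the two coincide [8].

Chan, Ling, Sit and Yam [1] derived the limit law of $\hat g_n$. In [2] they proved that $n^{1/3}[\hat g_n(t)-\tilde g_n(t)]\to0$ in probability, for a fixed number of Lipschitz weights bounded away from zero. The same equivalence holds under right censoring [11] and in the Cox model [14]; see [22] for a general treatment of Grenander-type estimators. In the simulations of [2] the NPMLE has the smaller standard error, which is attributed there to the efficiency of maximum likelihood.

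We ask how far the equivalence extends, and which estimator is to be preferred when it ends. We allow any $s\le n$ and weights supported on regularly overlapping windows of width at most $h$ (Assumption 1). The case $h=1$ covers the model of [2] when $g_0$ is continuously differentiable. The results are summarized below.

| Window width | $\tilde g_n$ | $\hat g_n$ |
|---|---|---|
| $h\gg n^{-1/6}$ | rate $n^{-1/3}$, Chernoff limit | equivalent to $\tilde g_n$ |
| $h\asymp n^{-1/6}$ | rate $n^{-1/3}$, Chernoff plus independent normal | additional bias of order $n^{-1/3}$ |
| $n^{-1/3}\ll h\ll n^{-1/6}$ | rate $(nh^2)^{-1/2}$, normal, efficient | consistent, at a slower rate |
| $h\asymp n^{-1/3}$ | as in the previous row | inconsistent |
| $n^{-1/2}\ll h\ll n^{-1/3}$ | as in the previous row | collapses to a point mass |

The negative statements in the three middle rows assume that the weights are ordered by likelihood ratio (Assumption 2). They assert failure at one or both of any two given points. The last two rows show that imposing a correct shape constraint on the likelihood can destroy consistency, while imposing it after maximization is efficient.

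The mechanism is as follows. Both estimators solve the same equations for the normalizing constants. For $\tilde g_n$ the input is the pooled empirical distribution function. For $\hat g_n$ it is a majorant of that function, which exceeds it by about $n^{-2/3}$. The linearized equations describe an electrical network with resistance of order $h^{-2}$, and the excess acts as a current of constant sign. By Ohm's law it produces a bias of order $n^{-2/3}h^{-2}$. Sampling noise has no preferred sign and contributes only $n^{-1/2}h^{-1}$.

Several ingredients have precedents. Effective resistance is known to govern the variance of unconstrained estimators, both for paired comparisons [3, 10] and for Vardi's estimator of normalizing constants [15]. The gap between an empirical process and its concave majorant was studied in [5, 12, 21]. Maximum likelihood can fail when there are many nuisance parameters [16], and an order-restricted estimator can be worse than the unrestricted one under a large tree order [13]. To our knowledge, the bias of the monotone NPMLE, the thresholds $n^{-1/6}$ and $n^{-1/3}$, and the collapse are new.

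Section 2 gives the assumptions and introduces the network. Section 3 treats $\tilde g_n$. The main results on equivalence are in Section 4, and those on consistency of $\hat g_n$ are in Section 5. The deterministic estimates on which they rest are proved in Section 6. Section 7 contains two examples and Section 8 some remarks.

## 2. Setting and notation

The density $g_0$ is fixed and has support $[0,1]$. The number $s$, the sizes $n_i\ge1$ and the weights may depend on $n\triangleq\sum_in_i$. Neither estimator changes when a weight is multiplied by a constant, so we normalize $W_i=1$. The weights are taken right-continuous, and continuous at $1$.

Let $F_i$ be the distribution with density $f_i$ and $\mathbb F_n$ the pooled empirical distribution. Put
$$\lambda_i\triangleq n_i/n,\qquad \bar w\triangleq\sum_i\lambda_iw_i,\qquad \bar F\triangleq\sum_i\lambda_iF_i,\qquad \nu\triangleq\mathbb F_n-\bar F .$$
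Measures are identified with their distribution functions, $P\phi$ means $\int\phi\,dP$, and $\int_x^y$ is over $(x,y]$. The letters $c,C$ denote positive constants not depending on $n$. "With high probability" means with probability tending to one.

**Assumption 1.** There are constants $0<m\le1\le M$ and numbers $h=h_n\in(0,1]$ such that:

(i) $g_0$ is continuously differentiable, $g_0>0$ and $g_0'<0$ on $[0,1]$;

(ii) $w_i$ vanishes outside a closed interval $I_i\subset[0,1]$ of length at most $h$, and its supremum and total variation are at most $M/h$; moreover $\sum_i\lambda_i1(I_i\cap J\ne\emptyset)\le Mh$ for every interval $J$ of length at most $h$;

(iii) $\sum_i\lambda_iw_i(x)w_i(y)\ge m/h$ whenever $|x-y|\le mh$;

(iv) $\lim_{\delta\downarrow0}\limsup_n\sup_{|x-y|\le\delta h}|\bar w(x)-\bar w(y)|=0$.

**Assumption 2.** $w_i(x)w_k(y)\ge w_i(y)w_k(x)$ whenever $i<k$ and $x<y$.

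Assumption 1 is in force throughout. Its part (iii) is a quantitative form of the connectedness condition in [7]. Assumption 2 is used only where stated. The relevant rates are
$$\epsilon_n\triangleq\frac1{h\sqrt n},\quad r_n\triangleq n^{-1/3}+\epsilon_n,\quad \Delta_n\triangleq\frac1{n^{2/3}h^2},\quad e_n\triangleq\Big(\frac{\log n}{nh}\Big)^{1/2},\quad \ell_n\triangleq\Big(\frac{\log n}n\Big)^{1/3}.$$
Note that $\epsilon_n^2=n^{-1/3}\Delta_n$, and that $e_n^2=\epsilon_nn^{-1/2}\log n=o(r_n^2)$.

Let $N\triangleq\lceil3/(mh)\rceil$ and $t_j\triangleq j/N$. Call $J_j\triangleq[t_{j-1},t_j]$ the $j$-th block, and set $S_j\triangleq\{i:I_i\cap J_j\neq\emptyset\}$. Consecutive sets $S_j$ intersect, while $S_j\cap S_k=\emptyset$ if $|j-k|>d\triangleq\lceil4/m\rceil+1$. Write $V_j(\phi)$ for the variation of $\phi$ on $J_j$. For $u\in\mathbb R^s$, define
$$\omega_j(u)\triangleq\max_{i,k\in S_j}|u_i-u_k|,\qquad \|u\|_j\triangleq\frac1h\min_z\sum_{i\in S_j}\lambda_i|u_i-z|\le M\omega_j(u).$$
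Let $\pi_i\triangleq\lambda_iw_i/\bar w$ and $\Pi u\triangleq\sum_iu_i\pi_i$. Parts (ii) and (iii) give
$$c\le\bar w\le C,\qquad V_j(\bar w)\le C,\qquad \sup\pi_i+V_j(\pi_i)\le C\lambda_i/h,\qquad V_j(\Pi u)\le C\|u\|_j. \tag{2.1}$$

Put $q(x,y)\triangleq\sum_i\lambda_if_i(x)f_i(y)$ and $\Gamma(x,y)\triangleq\sum_i\lambda_i[F_i(x\wedge y)-F_i(x)F_i(y)]$. Then $q\ge c/h$ for $|x-y|\le mh$, in particular for points of three consecutive blocks. Also $0\le\Gamma\le Mh$, and $\Gamma=0$ for $|x-y|\ge h$. Define
$$\mathcal I(\phi,\psi)\triangleq\sum_i\lambda_i\mathrm{Cov}_{F_i}(\phi,\psi)=\frac12\iint q(x,y)[\phi(x)-\phi(y)][\psi(x)-\psi(y)]\,dx\,dy. \tag{2.2}$$
For functions of bounded variation, Hoeffding's identity gives $\mathcal I(\phi,\psi)=\iint\Gamma\,d\phi\,d\psi$.

We also need a fact about exponential tilting. If $dP'/dP\propto e^\theta$ and $\theta$ has oscillation at most $\delta$, differentiation along the family $e^{z\theta}$ shows that
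$$|P'(A)-P(A)|\le\delta,\qquad|P'(A)-P(A)-\mathrm{Cov}_P(1_A,\theta)|\le\delta^2. \tag{2.3}$$

The network has the samples as vertices and conductances $\int\pi_i\pi_k\,d\bar F$. With $[u,v]\triangleq\Pi(uv)-\Pi u\,\Pi v$, its energy form is
$$\mathcal E(u,v)\triangleq\int[u,v]\,d\bar F=\sum_i\lambda_iv_i(u_i-F_i\Pi u). \tag{2.4}$$
Let $v^\circ$ be the potential of a unit current between the two ends of the support:
$$\mathcal E(v^\circ,u)=\Pi u(1)-\Pi u(0)\quad\text{for all }u\in\mathbb R^s.$$
We call $R\triangleq\Pi v^\circ$ the resistance scale. Finally, let $K_t(x)\triangleq1(x>t)-G_0(x)$ and $\psi_t(x)\triangleq-\int_0^xK_t\,dR$, and define
$$Z_n(t)\triangleq\int K_t\,\nu\,dR=\int\psi_t\,d\nu,\qquad\sigma_n^2(t)\triangleq\mathrm{Var}\,Z_n(t)=\mathcal I(\psi_t,\psi_t)/n.$$
The next lemma is proved in Section 6.

**Lemma 2.1.** *The vector $v^\circ$ exists and is unique up to an additive constant. Moreover:*

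*(i) $\omega_j(v^\circ)+V_j(R)\le C/h$ for all $j$.*

*(ii) $\int\Gamma(x,y)\,dR(y)=1$ for $h\le x\le1-h$.*

*(iii) Under Assumption 2, $R$ is nondecreasing, and $R(y)-R(x)\ge c(y-x)/h^2$ for $y-x\ge2h$.*

*(iv) For right-continuous $\phi$ of bounded variation, $\mathcal I(\psi_t,\phi)=\phi(t)-G_0\phi+O(\max_jV_j(\phi))$. Also $n\sigma_n^2(t)=\int K_t^2\,dR+O(1/h)$ and $\sigma_n(t)\le C\epsilon_n$. If $h\to0$, then $\sigma_n(t)\ge c\epsilon_n$ for large $n$.*

## 3. Limit distribution and optimality of Grenander-type estimator $\tilde g_n$

Let $\mathbb B$ be a standard two-sided Brownian motion, $\mathbb Y\triangleq\arg\max_y\{\mathbb B(y)-y^2\}$, and $Z$ an independent standard normal variable. Fix $t\in(0,1)$ and put $c_n(t)\triangleq[4g_0(t)|g_0'(t)|/\bar w(t)]^{1/3}$.

**Theorem 3.1.** *Suppose that Assumption 1 holds and $nh^2\to\infty$. With high probability, $\mathbb G_n$ and $\hat g_n$ exist and are unique. Furthermore,*
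$$\sup_z\Big|\mathbb P\big(\tilde g_n(t)-g_0(t)\le z\big)-\mathbb P\big(n^{-1/3}c_n(t)\mathbb Y+g_0(t)\sigma_n(t)Z\le z\big)\Big|\to0 .$$
*In particular, $\tilde g_n(t)-g_0(t)=O_p(r_n)$.*

Let $\mathcal G_\delta$ be the set of continuously differentiable decreasing densities $g$ with $\|g-g_0\|_\infty+\|g'-g_0'\|_\infty\le\delta$.

**Theorem 3.2.** *Under Assumption 1, let $\delta>0$ and let $T_n$ be any estimators.*

*(i) For some $c>0$, $\liminf_n\sup_{g\in\mathcal G_\delta}\mathbb P_g\big(|T_n-g(t)|\ge c\min(1,r_n)\big)\ge c$.*

*(ii) If $h\to0$ and $nh^2\to\infty$, then for every bounded continuous nondecreasing function $l$,*
$$\liminf_n\sup_{g\in\mathcal G_\delta}\mathbb E_g\,l\Big(\frac{|T_n-g(t)|}{g_0(t)\sigma_n(t)}\Big)\ge\mathbb E\,l(|Z|).$$

Thus $nh^2\to\infty$ is necessary for locally uniform consistency. When $nh^6\to0$, the Chernoff term in Theorem 3.1 is negligible, and the limit law of $\tilde g_n(t)$ is the one in the bound (ii). This is what we mean by efficiency.

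We first describe the route of the proof, which also serves in Section 4. For $a\in\mathbb R^s$, let
$$w^a\triangleq\sum_i\lambda_ie^{-a_i}w_i,\qquad b^a\triangleq\log(\bar w/w^a),\qquad\pi_i^a\triangleq\lambda_ie^{-a_i}w_i/w^a.$$
On $J_j$, the function $b^a$ lies between $\min_{S_j}a_i$ and $\max_{S_j}a_i$.

Let $\mathbb M^a$ be the least majorant of $\mathbb F_n$ that is a concave function of $\int_0^xw^a$, and put $D^a\triangleq\mathbb M^a-\mathbb F_n\ge0$. Then $d\mathbb M^a=g^aw^a\,dx$, where
$$g^a(x)=\inf_{u<x}\sup_{v\ge x}\frac{\mathbb F_n(v)-\mathbb F_n(u)}{\int_u^vw^a}. \tag{3.1}$$
This is the Grenander estimator after a change of variable; see [9]. A flat piece is a maximal interval $(u,v]$ on which the estimator is constant. The gap $D^a$ vanishes at its ends, and these ends form a saddle point in (3.1). Hence $u$ and $v$ may be restricted to any closed interval containing the flat piece of $x$.

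Both estimators are described by the equations
$$\int\pi_i^a\,d\mu=\lambda_i\quad(i=1,\dots,s),\qquad\int\frac{d\mu}{w^a}=1. \tag{3.2}$$

**Lemma 3.3.** *Suppose that every block contains an observation and that (3.2) with $\mu=\mathbb F_n$ has a solution $\tilde a$. Then, outside a null event, $\mathbb G_n$ and $\hat g_n$ exist and are unique, and $d\mathbb G_n=d\mathbb F_n/w^{\tilde a}$. Moreover (3.2) with $\mu=\mathbb M^a$ has a solution, and every solution $\hat a$ satisfies*
$$\hat g_n=g^{\hat a},\qquad \mathbb M^{\hat a}=\sum_i\lambda_i\hat F_i,$$
*where $\hat F_i$ has density proportional to $w_i\hat g_n$.*

The following deterministic result, proved in Section 6, is Ohm's law for (3.2).

**Proposition 3.4.** *There are positive constants $\kappa,\xi_0,C_0,C$ with the following property. Let $\xi_1,\dots,\xi_N>0$ satisfy*
$$e^{-\kappa}\le\xi_{j+1}/\xi_j\le e^\kappa \tag{3.3}$$
*and $\bar\xi\triangleq\max_j\xi_j\le\xi_0$. Put $\mathcal A\triangleq\{a:\omega_j(a)\le C_0\xi_j\text{ for all }j\}$. Let either $\mu^a\equiv\mathbb F_n$ or $\mu^a\equiv\mathbb M^a$, and suppose that $\sup_{J_j}|\mu^a-\bar F|\le h\xi_j$ for all $j$ and all $a\in\mathcal A$. Then some $a\in\mathcal A$ solves (3.2) with $\mu=\mu^a$, and*
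$$\|b^a-B\|_\infty\le C\Big(\bar\xi+\sum_j\xi_j^2+\|B\|_\infty^2\Big),\qquad B(x)\triangleq\int K_x\,(\mu^a-\bar F)\,dR .$$

Its hypothesis will be checked with the next lemma. Let $\eta_j\triangleq\sup_{J_j}|\nu|$. Observe that $\nu(x)$ depends only on the samples with $x\in I_i$. Restrictions of $\nu$ to sets at mutual distances greater than $h$ are therefore independent.

**Lemma 3.5.** *Let $nh^2\to\infty$ and $p\ge2$.*

*(i) $\mathbb E\eta_j^p\le C_p(h/n)^{p/2}$.*

*(ii) If $\ell\ge1/n$ and $|\phi|\le1$ on $[x-\ell,x+\ell]$, then $\mathbb E\sup_{|y-x|\le\ell}|\int_x^y\phi\,d\nu|^p\le C_p(\ell/n)^{p/2}$.*

*(iii) There is a constant $C'$ such that, with high probability, $\|\nu\|_\infty\le C'he_n$ and $|\nu(y)-\nu(x)|\le C'(|y-x|\vee\ell_n)^{1/2}\ell_n^{3/2}$ for all $x,y$.*

Lastly, we compare both estimators with versions that use the true normalizing constants. Let $d\mathbb G^\circ\triangleq d\mathbb F_n/\bar w$, and let $g^\circ$ be the left derivative of its least concave majorant. Write $g^*,D^*$ for $g^a,D^a$ at $a=0$. Let $c_*\in(0,\infty)$ be the expected value at $0$ of the least concave majorant of $\mathbb B(y)-y^2$, and set
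$$\gamma_n(x)\triangleq c_*\big[2\bar w(x)g_0(x)^2/|g_0'(x)|\big]^{1/3}.$$

**Lemma 3.6.** *Let $nh^2\to\infty$.*

*(i) $g^\circ(t)-g_0(t)=O_p(n^{-1/3})$ and $\sup_x\mathbb E[n^{2/3}D^*(x)]^4\le C$.*

*(ii) If $nh^3\to\infty$, then $g^*(t)-g^\circ(t)=o_p(n^{-1/3})$ and $Y_n\triangleq n^{1/3}[g^\circ(t)-g_0(t)]/c_n(t)\xrightarrow{d}\mathbb Y$.*

*(iii) If $nh^3\to\infty$ and $h\to0$, then $(Y_n,Z_n(t)/\sigma_n(t))\xrightarrow{d}(\mathbb Y,Z)$ and $\int K_t\,(D^*-n^{-2/3}\gamma_n)\,dR=o_p(\Delta_n)$.*

Lemmas 3.3, 3.5 and 3.6 are proved in the Appendix.

*Proof of Theorem 3.1.* Take $\xi_j=h^{-1}\max_ke^{-\kappa|j-k|}\eta_k$, which satisfies (3.3). By Lemma 3.5,
$$\bar\xi=O_p(e_n),\qquad \sum_j\xi_j^2\le Ch^{-2}\sum_j\eta_j^2=O_p(\epsilon_n^2).$$
With high probability every block contains an observation, since $\|\nu\|_\infty=o_p(h)$. Proposition 3.4 with $\mu^a\equiv\mathbb F_n$ and Lemma 3.3 now give existence and uniqueness. They also give $d\mathbb G_n=e^{\tilde b}d\mathbb G^\circ$, where $\tilde b\triangleq b^{\tilde a}$.

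In this case $B=Z_n$, and $Z_n(x)-Z_n(y)=\int_x^y\nu\,dR$. The integrals of $\nu\,dR$ over the blocks are centered and $d$-dependent. The integral over any part of $J_j$ is at most $C\eta_j/h$ in absolute value. Kolmogorov's inequality, applied to each of $d+1$ subsequences of blocks, shows for any deterministic $\delta=\delta_n$ that
$$\sup_{|x-t|\le\delta}|Z_n(x)-Z_n(t)|=O_p(\epsilon_n\sqrt\delta+e_n). \tag{3.4}$$
Hence $\|Z_n\|_\infty=O_p(r_n)$, and Proposition 3.4 yields $\|\tilde b-Z_n\|_\infty=o_p(r_n)$.

By this and Lemma 3.5 (ii), both $\mathbb G^\circ$ and $\mathbb G_n$ converge uniformly in probability to the strictly concave function $G_0$. So there is $\delta_n\to0$ such that, with high probability, the flat pieces of $g^\circ$ and $\tilde g_n$ containing $t$ lie in $[t-\delta_n,t+\delta_n]$. By the analogue of (3.1), the ratio $\tilde g_n(t)/g^\circ(t)$ then lies between the infimum and the supremum of $e^{\tilde b}$ on that interval. With (3.4), this gives
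$$\log\tilde g_n(t)=\log g^\circ(t)+Z_n(t)+o_p(r_n). \tag{3.5}$$

Pass to a subsequence on which $n^{-1/3}c_n(t)/r_n$ and $\sigma_n(t)/r_n$ converge. We may assume that one of three cases holds.

- If $h$ is bounded away from zero, then $Z_n(t)$ is negligible and Lemma 3.6 (ii) applies.
- If $h\to0$ and $nh^3\to\infty$, then Lemma 3.6 (iii) applies.
- If $nh^3$ is bounded, then $g^\circ(t)-g_0(t)=o_p(\sigma_n(t))$. Also $Z_n(t)/\sigma_n(t)$ is a sum of independent centered terms bounded by $Cn^{-1/2}$, so it converges to $Z$.

In each case the limit law is continuous, so the convergence of distribution functions is uniform. □

*Proof of Theorem 3.2.* (i) If $g\propto g_0e^\theta$ with $|\theta|\le1$, the Kullback–Leibler divergence between the laws of the data is at most $Cn\mathcal I(\theta,\theta)$. Take
$$\theta(x)=z\min(1,\epsilon_n)(x-t)^2\qquad\text{or}\qquad\theta(x)=zn^{-1/3}\chi(n^{1/3}(x-t)),$$
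where $\chi$ is smooth with compact support and $\chi(0)=1$. In both cases the divergence is at most $Cz^2$, and $g\in\mathcal G_\delta$ for small fixed $z>0$. The change in $g(t)$ has exact order $\min(1,\epsilon_n)$ and $n^{-1/3}$ respectively. Le Cam's two-point argument gives the claim.

(ii) Extend $\psi_t$ by its end values outside $[0,1]$. Convolve it with a smooth probability kernel scaled to $[-\ell,\ell]$, where $\ell=h\sqrt{\epsilon_n}$, and subtract the $G_0$-mean. By Lemma 2.1 (i), the resulting function $\phi_n$ satisfies
$$\|\phi_n\|_\infty\le\frac C{h^2},\quad\|\phi_n'\|_\infty\le\frac C{h\ell},\quad V_j(\phi_n)\le\frac Ch,\quad\mathcal I(\phi_n-\psi_t,\phi_n-\psi_t)\le\frac{C\ell}{h^3}=o(h^{-2}).$$
Put $\theta_n=\phi_n/(n\sigma_n(t))$ and $g_{n,z}\propto g_0e^{z\theta_n}$. Then $\|\theta_n\|_\infty\le C\epsilon_n$ and $\|\theta_n'\|_\infty\le C\sqrt{\epsilon_n}$. So, for each $z$, $g_{n,z}\in\mathcal G_\delta$ eventually.

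The oscillation of $\theta_n$ on each $I_i$ is $O(n^{-1/2})$, and $n\mathcal I(\theta_n,\theta_n)\to1$. The log-likelihood ratio of $g_{n,z}$ to $g_0$ is therefore
$$zZ_n(t)/\sigma_n(t)-z^2/2+o_p(1).$$
By Lemma 2.1 (iv), $\phi_n(t)\sim n\sigma_n^2(t)$. Thus $g_{n,z}(t)-g_0(t)=g_0(t)\sigma_n(t)[z+o(1)]$. The submodel is locally asymptotically normal with unit information. By the local asymptotic minimax theorem [19, Theorem 3.11.5], the limiting maximal risk for estimating $z$ is at least $\mathbb E\,l(|Z|)$. □

## 4. Asymptotic equivalence of $\tilde g_n$ and $\hat g_n$, and its failure

Define the deterministic function
$$\beta_n(t)\triangleq n^{-2/3}\int K_t\,\gamma_n\,dR.$$
By Lemma 2.1, $|\beta_n|\le C\Delta_n$. Under Assumption 2,
$$\beta_n(t)-\beta_n(t')\ge c(t'-t)\Delta_n\qquad\text{for }t'-t\ge2h. \tag{4.1}$$
The following two theorems are the main results on equivalence.

**Theorem 4.1.** *Suppose that Assumption 1 holds and $h\ge n^{-1/3}\log^2n$. For each $t\in(0,1)$,*
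$$\hat g_n(t)-\tilde g_n(t)=g_0(t)\beta_n(t)+o_p(\Delta_n+n^{-1/3}).$$
*In particular, $n^{1/3}[\hat g_n(t)-\tilde g_n(t)]\xrightarrow{\mathbb P}0$ if $nh^6\to\infty$.*

**Theorem 4.2.** *Suppose that Assumptions 1 and 2 hold and $nh^2\to\infty$.*

*(i) $n^{1/3}[\hat g_n(t)-\tilde g_n(t)]\xrightarrow{\mathbb P}0$ for every $t\in(0,1)$ if and only if $nh^6\to\infty$. The same is true with $r_n^{-1}$ in place of $n^{1/3}$.*

*(ii) If $nh^6\to0$ and $0<t<t'<1$, then $r_n^{-1}\max_{x\in\{t,t'\}}|\hat g_n(x)-g_0(x)|\xrightarrow{\mathbb P}\infty$.*

The difficulty is that the majorant $\mathbb M^{\hat a}$ depends on the constants $\hat a$ which it is supposed to determine. We therefore control $D^a$ uniformly in $a$ and then use the fixed point in Proposition 3.4. For the smallest widths, Theorem 4.2 also needs Theorem 5.1, whose proof does not use Theorem 4.2.

If $h\ge n^{-1/3}\log^2n$, the identity $e_n=\ell_n(\ell_n/h)^{1/2}$ gives
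$$e_n=o(n^{-1/3}),\qquad \ell_n=o(h),\qquad e_n\ell_n=o(n^{-2/3}),\qquad\ell_n^2=o(he_n). \tag{4.2}$$
In this section, $\mathcal A$ is the set in Proposition 3.4 for $\xi_j\equiv2C'e_n$.

**Lemma 4.3.** *Let $h\ge n^{-1/3}\log^2n$. For large $n$, on the event in Lemma 3.5 (iii), every $a\in\mathcal A$ satisfies*
$$\|D^a\|_\infty\le C\ell_n^2,\qquad\|D^a-D^*\|_\infty\le Ce_n\ell_n,\qquad|\log g^a(t)-\log g^*(t)-b^a(t)|\le Ce_n.$$

*Proof.* For $u\le x\le v$ with $\ell\triangleq v-u>0$, put
$$Q^a\triangleq\frac{\int_u^xw^a}{\int_u^vw^a}\,[\mathbb F_n(v)-\mathbb F_n(u)]-[\mathbb F_n(x)-\mathbb F_n(u)].$$
Then $D^a(x)$ is the maximum of $Q^a$ over $(u,v)$. It is attained at the ends of the flat piece containing $x$.

Let $L=\ell\vee\ell_n$. The oscillation of $b^a$ on $[u,v]$ is at most $Ce_n(1+\ell/h)$, and $\mathbb F_n(v)-\mathbb F_n(u)\le CL$. By (2.3),
$$|Q^a-Q^0|\le Ce_n(1+\ell/h)L. \tag{4.3}$$
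Writing $\mathbb F_n=\bar F+\nu$, we also have
$$Q^0=\frac{\int_u^x\int_x^v[g_0(z)-g_0(y)]\bar w(y)\bar w(z)\,dz\,dy}{\int_u^v\bar w}+O(L^{1/2}\ell_n^{3/2}). \tag{4.4}$$
The first term is nonpositive. It is at most $-c\ell^2$ when $x$ is the midpoint.

Now let $(u,v]$ be a flat piece of $g^a$ with $\ell\ge\ell_n$. At its midpoint $Q^a\ge0$. Then (4.2)–(4.4) give $c\ell^2\le C\ell^{1/2}\ell_n^{3/2}+o(\ell^2)$. Hence all flat pieces have length at most $C\ell_n$, for every $a\in\mathcal A$, including $a=0$.

We may thus restrict $u$ and $v$ to within $C\ell_n$ of $x$. The first two bounds follow from (4.3) and (4.4). The third follows from (3.1), since $w^a=e^{-b^a}\bar w$ and $b^a$ has oscillation $O(e_n)$ on the restricted range. □

*Proof of Theorem 4.1.* By Lemma 4.3 and (4.2), with high probability
$$\|\mathbb M^a-\bar F\|_\infty\le C'he_n+C\ell_n^2\le2C'he_n\qquad\text{for all }a\in\mathcal A.$$
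Proposition 3.4 provides a solution $\hat a\in\mathcal A$, and $\hat g_n=g^{\hat a}$ by Lemma 3.3. Here
$$B(x)=Z_n(x)+\int K_xD^{\hat a}\,dR,\qquad\|B\|_\infty=O_p(r_n+\Delta_n\log^{2/3}n).$$
Since $\Delta_n\le\log^{-4}n$, we have $\|B\|_\infty^2=o_p(r_n+\Delta_n)$. Moreover $\sum_j\xi_j^2\le C\epsilon_n^2\log n=o(\Delta_n)$. Proposition 3.4 and Lemma 4.3 therefore give
$$\log\hat g_n(t)=\log g^*(t)+Z_n(t)+\int K_tD^*\,dR+o_p(r_n+\Delta_n).$$

Along subsequences with $h\to0$, the integral is $\beta_n(t)+o_p(\Delta_n)$ by Lemma 3.6 (iii). Along subsequences with $h$ bounded away from zero, both the integral and $\beta_n(t)$ are $O_p(n^{-2/3})$.

Subtract (3.5), and use Lemma 3.6 (ii) and $r_n\le2(\Delta_n+n^{-1/3})$. This yields
$$\log[\hat g_n(t)/\tilde g_n(t)]=\beta_n(t)+o_p(\Delta_n+n^{-1/3}),$$
which implies the expansion. The last assertion holds because $n^{1/3}\Delta_n=(nh^6)^{-1/3}$. □

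*Proof of Theorem 4.2.* Sufficiency in (i) is contained in Theorem 4.1. For the rest, fix $t<t'$ and let
$$\Lambda_n\triangleq\log\frac{\hat g_n(t)}{\tilde g_n(t)}-\log\frac{\hat g_n(t')}{\tilde g_n(t')}.$$
Consider a subsequence on which $nh^6$ is bounded. After passing to a further subsequence, one of the following holds with high probability.

- $h\ge n^{-1/3}\log^2n$. Then $\Lambda_n\ge c\Delta_n$ by Theorem 4.1 and (4.1).
- $h<n^{-1/3}\log^2n$ and $\liminf nh^3>0$. Then $\Lambda_n\ge c\log^{-6}n$ by Theorems 3.1 and 5.1 (ii).
- $nh^3\to0$. Then $\Lambda_n\ge1$ by Theorems 3.1 and 5.1 (iii).

In each case the lower bound is at least $cr_n$, which proves necessity in (i). If $nh^6\to0$, it is of larger order than $r_n$. Since $\tilde g_n$ has error $O_p(r_n)$, (ii) follows. □

## 5. Consistency and collapse of the NPMLE $\hat g_n$

In this section $\hat g$ is the right-continuous version of $\hat g_n$, which agrees with it almost surely at any fixed point. Put $\theta\triangleq\log(\hat g/g_0)$.

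**Theorem 5.1.** *Suppose that Assumption 1 holds and $nh^2\to\infty$. Let $0<t<t'<1$.*

*(i) If $nh^3\to\infty$, then $\hat g_n(t)\xrightarrow{\mathbb P}g_0(t)$.*

*(ii) Suppose that Assumption 2 holds, $\liminf nh^3>0$ and $h\le n^{-1/3}\log^2n$. Then $\theta(t)-\theta(t')\ge c/(nh^3)$ with high probability.*

*(iii) If $nh^3\to0$, then $\log[\hat g_n(t)/\hat g_n(t')]\ge c(nh^3)^{-1/2}$ with high probability. Consequently $\int_0^\delta\hat g_n\xrightarrow{\mathbb P}1$ for every $\delta\in(0,1)$.*

*Under Assumption 2, therefore, $\hat g_n$ is consistent at every interior point if and only if $nh^3\to\infty$.*

We work directly with the Karush–Kuhn–Tucker conditions in Lemma 3.3. They say that
$$\hat D\triangleq\sum_i\lambda_i\hat F_i-\mathbb F_n\ge0,\quad\text{with equality at every jump point of }\hat g. \tag{5.1}$$
With high probability the last block contains an observation, so that $\hat g>0$ on $[0,t_{N-1}]$.

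Let $H_i$ be the distribution with density proportional to $w_i$. If $F_i^g$ has density proportional to $w_ig$, then
$$F_i^g(x)-H_i(x)=\frac1{H_ig}\iint_{y\le x<z}[g(y)-g(z)]\,dH_i(y)\,dH_i(z). \tag{5.2}$$
By this and (2.3), $0\le F_i-H_i\le Ch\,1_{I_i}$. Put $\zeta_j\triangleq h+\eta_j/h$. At a jump point $\tau\in J_j$, (5.1) now gives
$$\sum_i\lambda_i[\hat F_i(\tau)-H_i(\tau)]\le Ch\zeta_j. \tag{5.3}$$

We also use an elementary bound. Let $S$ be a centered sum of independent Bernoulli variables with variance $v\ge1$. Then $\mathbb ES^4\le4v^2$, and Hölder's inequality gives
$$\mathbb ES_+\ge\sqrt v/4. \tag{5.4}$$

**Lemma 5.2.** *Suppose that $\liminf nh^3>0$ and $h\le n^{-1/3}\log^2n$. Then $\mathbb E\zeta_j^2\le Ch^2$. With high probability,*
$$V_j(\theta)\le C\zeta_j\le Ch\sqrt{\log n}\quad(1<j<N),\qquad\int_0^{2h}\hat g\le Ch\,\hat g(2h).$$

*Proof.* The bounds on $\zeta_j$ hold for all $j$ by Lemma 3.5.

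Let $1<j<N$ and $\alpha_j=1-\hat g(t_j)/\hat g(t_{j-1})$. If $\alpha_j>0$, there is a jump point $\tau\in J_j$. Replacing $\hat g$ by $g=\hat g\wedge\hat g(t_{j-1})$ removes mass only to the left of $\tau$, so $\hat F_i(\tau)\ge F_i^g(\tau)$. In (5.2), keep only $y\in J_{j-1}$ and $z\in J_{j+1}$. Assumption 1 (iii) then gives
$$\sum_i\lambda_i[\hat F_i(\tau)-H_i(\tau)]\ge\alpha_j\sum_i\lambda_iH_i(J_{j-1})H_i(J_{j+1})\ge ch\alpha_j .$$
By (5.3), $\alpha_j\le C\zeta_j=o(1)$. This proves the bound on $V_j(\theta)$.

For the first block, let $X=\int_{J_1}[\hat g-\hat g(t_1)]\,dx$. If $X>0$, let $\tau$ be the last jump point in $J_1$. We have $H_i\hat g\le\hat g(t_1)+CX/h$. Keeping only $z\in J_2$ in (5.2) and using (5.3), we obtain
$$\frac{cX}{\hat g(t_1)+CX/h}\le Ch\zeta_1=o(h).$$
So $X\le h\hat g(t_1)$ for large $n$. Since $\hat g(t_1)\le2\hat g(2h)$ by the first part, the lemma follows. □

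*Proof of Theorem 5.1.* We begin with (iii). For $t+h\le x\le t'-h$, (5.1), the inequality $F_i\ge H_i$ and (2.3) give
$$\nu(x)\le\sum_i\lambda_i[\hat F_i(x)-H_i(x)]\le Mh\log\frac{\hat g(x-h)}{\hat g(x+h)}.$$
The right side is nonnegative, so $\nu$ may be replaced by its positive part. Integrating,
$$\int_{t+h}^{t'-h}\nu_+(x)\,dx\le2Mh^2\log\frac{\hat g(t)}{\hat g(t')}.$$
The variance of $n\nu(x)$ is $n\Gamma(x,x)=n\iint_{y\le x<z}q(y,z)\,dy\,dz\asymp nh$. By (5.4), the left side has mean at least $c\sqrt{h/n}$. By independence at distances greater than $h$, its variance is $O(h^2/n)$. Chebyshev's inequality proves the first assertion. Since $\hat g(t)\le1/t$, it follows that $\hat g(t')\to0$ in probability for every $t'\in(0,1)$. This proves the second assertion.

If $h\ge n^{-1/3}\log^2n$, then (i) follows from Theorems 3.1 and 4.1. We may therefore work under the conditions of Lemma 5.2 and on its event. Let $A=(2h,1-2h]$. The second inequality in (2.3) gives, uniformly in $x\in A$,
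$$\nu(x)+\hat D(x)=\sum_i\lambda_i[\hat F_i(x)-F_i(x)]=-\int\Gamma(x,y)\,d\theta(y)+O(h^3\log n). \tag{5.5}$$
For $(u,v]\subset A$, Lemma 2.1 shows that $\int_u^v\Gamma(x,y)\,dR(x)$ is bounded. It equals $1(u<y\le v)$ unless $y$ is within $h$ of $u$ or $v$. Hence, uniformly in $u$ and $v$,
$$\int_u^v\!\!\int\Gamma(x,y)\,d\theta(y)\,dR(x)=\theta(v)-\theta(u)+O(h\sqrt{\log n}). \tag{5.6}$$
This remains true if the inner integral is restricted to $A$.

(i) By (5.1), $\int_A\hat D\,d\theta=-\int_A\hat D\,d\log g_0\ge0$. Integrate (5.5) over $A$ against $d\theta$. The points $y\notin A$ contribute $O(h^3\log n)$. Therefore
$$\iint_{A^2}\Gamma\,d\theta\,d\theta\le C\sum_j\eta_j\zeta_j+O(h^3\log^{3/2}n)=O_p\big(h^2(nh^3)^{-1/2}\big)+o(h^2)=o_p(h^2).$$
The kernel $\Gamma$ is positive semidefinite, and $\iint_{(u,v]^2}\Gamma\,dR\,dR\le C/h^2$. By the Cauchy–Schwarz inequality and (5.6), the oscillation of $\theta$ on $[2h,1-2h]$ is $o_p(1)$.

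By Lemma 5.2 and monotonicity, the mass of $\hat g$ outside this interval is $O_p(h)\,e^{\theta(t)}$. Thus $1=\int\hat g=e^{\theta(t)}[1+o_p(1)]$, which proves (i).

(ii) From (5.5) and (5.6),
$$\theta(t)-\theta(t')=\int_t^{t'}\hat D\,dR+O_p(\epsilon_n+h\log n). \tag{5.7}$$
The remainder is $o_p(1/(nh^3))$, because $nh^3\le\log^6n$ and $\epsilon_n\le Cn^{-1/6}$.

Let $\ell=\delta/(nh^2)$, with $\delta>0$ small and fixed. Then $\ell\le C\delta h$ and $n\ell\to\infty$. For $x\in(t,t']$, let $\zeta(x)$ be the sum of $\zeta_j$ over the blocks meeting $[x-h,x+2h]$.

The function $\nu+\hat D$ has density $\sum_i\lambda_if_i\,(e^\theta/F_ie^\theta-1)$. On $[x,x+\ell]$ this is bounded in absolute value by $C\zeta(x)$. Since $\hat D(x)$ and $\hat D(x+\ell)$ are both nonnegative,
$$\hat D(x)\ge Y(x)\triangleq[\nu(x+\ell)-\nu(x)]_+-C\ell\zeta(x).$$
For small $\delta$, every $F_i$ gives mass at most $1/2$ to $(x,x+\ell]$. So $n[\nu(x+\ell)-\nu(x)]$ has variance of order $n\ell$. By (5.4), with $c$ and $C$ not depending on $\delta$,
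$$\mathbb EY(x)\ge c\sqrt{\ell/n}-C\ell h=\frac{c\sqrt\delta-C\delta}{nh}.$$
Fix $\delta$ so that the numerator is positive. By Lemma 2.1 (iii), $dR\ge0$, and $\int_t^{t'}Y\,dR$ has mean at least $c/(nh^3)$.

Moreover $\mathbb EY(x)^2\le C/(nh)^2$, and $Y(x)$, $Y(x')$ are independent when $|x-x'|>5h$. The variance of the integral is therefore at most $Ch/(nh^3)^2$. Chebyshev's inequality and (5.7) prove (ii).

The final statement follows from (i)–(iii) by passing to subsequences. □

## 6. Linearization of the likelihood equations

It remains to prove Lemma 2.1 and Proposition 3.4. Everything in this section is deterministic.

For $k<N$, let $P_k\triangleq J_k\cup J_{k+1}$ and $A_k(\phi)\triangleq\min_z\int_{P_k}|\phi-z|\,dx$. The minimizing constants for $P_k$ and $P_{k+1}$ differ by at most $N[A_k(\phi)+A_{k+1}(\phi)]$. Since $f_i\le C/h$, it follows that
$$\omega_j(u)\le2\max_{i\in S_j}|u_i-F_i\Pi u|+\frac Ch\sum_{|k-j|\le d}A_k(\Pi u). \tag{6.1}$$
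Put $\mathcal E_j(u,v)\triangleq\int_{J_j}[u,v]\,d\bar F$, so that $\mathcal E_j(u,u)=\sum_i\lambda_i\int_{J_j}(u_i-\Pi u)^2\,dF_i$. The lower bound on $q$ and the Cauchy–Schwarz inequality give
$$\begin{aligned}A_k(\Pi u)&\le C\iint_{P_k^2}q(x,y)\,|\Pi u(x)-\Pi u(y)|\,dx\,dy\le C\sum_i\lambda_i\int_{P_k}|u_i-\Pi u|\,dF_i\\&\le C\big[h\,\mathcal E_k(u,u)+h\,\mathcal E_{k+1}(u,u)\big]^{1/2}.\end{aligned} \tag{6.2}$$
In particular, $\mathcal E(u,u)=0$ only for constant $u$. Hence $\mathcal E(u,\cdot)=L$ is solvable, uniquely up to a constant, for every linear functional $L$ that vanishes on constants.

The next lemma shows that such solutions depend locally on $L$. Its proof uses exponential weights, in the spirit of [4].

**Lemma 6.1.** *There are constants $\kappa,C_1>0$ with the following property. If $\xi$ satisfies (3.3) and $|\mathcal E(u,v)|\le h\sum_j\xi_j\|v\|_j$ for all $v$, then $\omega_j(u)\le C_1\xi_j$ for all $j$.*

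*Proof.* Taking for $v$ the $i$-th unit vector in (2.4) gives $|u_i-F_i\Pi u|\le\sum_{k:\,i\in S_k}\xi_k$.

Fix $j_0$ and $\kappa\le1$, and let
$$\rho_j=e^{-4\kappa|j-j_0|},\qquad \Omega=\sum_j\rho_j\omega_j(u)^2,\qquad \Xi=\sum_j\rho_j\xi_j^2.$$
The constants $C$ below do not depend on $\kappa$. By (6.1) and (6.2),
$$\Omega\le C\Xi+\frac Ch\sum_j\rho_j\mathcal E_j(u,u). \tag{6.3}$$
Let $z_k=\Pi u(t_k)$. For each $i$, choose $j(i)$ with $i\in S_{j(i)}$, and define
$$v_i=\rho_{j(i)}(u_i-z_{j(i)})+\sum_{k\le j(i)}\rho_k(z_k-z_{k-1}).$$
For $i\in S_j$,
$$v_i-\rho_ju_i=(\rho_{j(i)}-\rho_j)(u_i-z_{j(i)})+\sum_{k\le j(i)}(\rho_k-\rho_j)(z_k-z_{k-1})-\rho_jz_0.$$
The terms with $k<j-d$ do not depend on $i\in S_j$. Also $|u_i-z_{j(i)}|\le\omega_{j(i)}(u)$ and $|z_k-z_{k-1}|\le\omega_k(u)$. Hence
$$\omega_j(v-\rho_ju)\le C\kappa\rho_j\sum_{|k-j|\le d}\omega_k(u).$$
Since $|\mathcal E_j(u,u')|\le Ch\,\omega_j(u)\omega_j(u')$ for any $u'$,
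$$\sum_j\rho_j\mathcal E_j(u,u)=\mathcal E(u,v)-\sum_j\mathcal E_j(u,v-\rho_ju)\le Ch\big(\sqrt{\Omega\Xi}+\kappa\Omega\big).$$
Insert this in (6.3) and fix $\kappa$ small. Then $\omega_{j_0}(u)^2\le\Omega\le C\Xi$. Finally, (3.3) gives $\Xi\le\xi_{j_0}^2\sum_je^{-2\kappa|j-j_0|}$. □

*Proof of Lemma 2.1.* Existence and uniqueness were noted above. Put $p_i=\pi_i(1)-\pi_i(0)$. By (2.4), $v_i^\circ-F_iR=p_i/\lambda_i=O(1/h)$. For bounded $\phi$, therefore,
$$\mathcal I(R,\phi)=\sum_i\lambda_i(v_i^\circ-F_iR)F_i\phi=\sum_ip_iF_i\phi. \tag{6.4}$$

(i) Let $z$ be a median of $R$ on $P_k$ with respect to Lebesgue measure, and take $\phi=\mathrm{sign}(R-z)$. Then (6.4) is at most $2$. In (2.2), the product $[R(x)-R(y)][\phi(x)-\phi(y)]$ is nonnegative everywhere. For each $x\in P_k$, it is at least $|R(x)-z|$ for all $y$ in at least half of $P_k$. Since $q\ge c/h$ on $P_k^2$, we get $A_k(R)\le C$. Now apply (6.1) and (2.1).

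(ii) Take $\phi=1_{(x,1]}$ in (6.4). If $\pi_i(1)>0$ then $F_i\phi=1$, and if $\pi_i(0)>0$ then $F_i\phi=0$.

(iii) Under Assumption 2, $F_i$ is stochastically increasing in $i$, and $(\pi_i(x))_i$ is stochastically increasing in $x$. So both $\Pi$ and the operator $Pu\triangleq(F_i\Pi u)_i$ preserve monotonicity.

Integrating $f_i(x)f_k(1)\ge f_i(1)f_k(x)$ over $x$ shows that $f_i(1)$ is nondecreasing in $i$. Likewise $f_i(0)$ is nonincreasing. Thus $\chi\triangleq(p_i/\lambda_i)_i$ is nondecreasing, and its $\lambda$-mean is zero.

By (2.4), $P$ is self-adjoint in $\ell^2(\lambda)$, and on vectors of mean zero its spectrum lies in $[0,1)$. Hence $v^\circ=\sum_{k\ge0}P^k\chi$ up to a constant, and $R$ is nondecreasing. Part (ii) now gives $1\le Mh[R(x+h)-R(x-h)]$. Summing over disjoint intervals proves the lower bound.

(iv) By (i) and (ii), $\int\Gamma(x,y)K_t(y)\,dR(y)$ is bounded. It equals $K_t(x)+O(h)$ unless $x$ is within $h$ of $0$, $t$ or $1$. Therefore
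$$\mathcal I(\psi_t,\phi)=-\int K_t\,d\phi+O(\max_jV_j(\phi)),$$
and $-\int K_t\,d\phi=\phi(t)-G_0\phi$.

The choice $\phi=\psi_t$ gives the formula and the upper bound for $\sigma_n$. For $\phi(x)=|x-t|$ we have $\mathcal I(\phi,\phi)\le h^2$. The Cauchy–Schwarz inequality then gives $h\sqrt n\,\sigma_n(t)\ge G_0\phi-O(h)$. □

*Proof of Proposition 3.4.* Let $\Pi^av=\sum_iv_i\pi_i^a$, and define
$$L_a(v)\triangleq\int\Pi^av\,d\mu^a-\sum_i\lambda_iv_i+\mathcal E(a,v).$$
The first $s$ equations in (3.2) say that $\mathcal E(a,\cdot)=L_a$. We can write
$$L_a(v)=\int\Pi v\,d(\mu^a-\bar F)-\int[a,v]\,d(\mu^a-\bar F)+\int\big(\Pi^av-\Pi v+[a,v]\big)\,d\mu^a. \tag{6.5}$$
Almost surely, no observation is a discontinuity of a weight, so we may integrate by parts. By (2.1), the first term is at most $C_2h\sum_j\xi_j\|v\|_j$ in absolute value.

The other two integrands do not change when constants are added to $a$ or $v$. On $J_j$ we may thus assume that $|a_i|\le\omega_j(a)$ for $i\in S_j$ and that $\sum_{S_j}\lambda_i|v_i|=h\|v\|_j$. If $C_0\xi_0\le1$, then $\pi_i^a=\pi_i[1-a_i+\Pi a+O(\omega_j(a)^2)]$ there. By (2.1),
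$$V_j([a,v])\le C\omega_j(a)\|v\|_j,\qquad\sup_{J_j}|\Pi^av-\Pi v+[a,v]|\le C\omega_j(a)^2\|v\|_j.$$
Each block has $\mu^a$-mass at most $Ch$. So the last two terms of (6.5) are together bounded by
$$C_3(C_0+C_0^2)\,h\sum_j\xi_j^2\|v\|_j. \tag{6.6}$$

Take $C_0=2C_1C_2$, and then $\xi_0$ so small that $C_3(C_0+C_0^2)\xi_0\le C_2$. Let $T(a)$ be the solution of $\mathcal E(u,\cdot)=L_a$ with $\sum_i\lambda_iu_i=0$. By Lemma 6.1, $T$ maps the compact convex set $\{a\in\mathcal A:\sum_i\lambda_ia_i=0\}$ into itself. It is continuous; when $\mu^a=\mathbb M^a$ this follows from (3.1). Brouwer's theorem gives a fixed point.

Adding a constant to $a$ changes neither $\pi^a$ nor $\mu^a$. So the last equation in (3.2) can be met as well. Write $b=b^a$ and $\mu=\mu^a$ for this solution.

To prove the expansion, fix $x$. For $u\in\mathbb R^s$ define the truncation
$$u_i^x\triangleq[u_i-\Pi u(x)]\,1(I_i\cap[0,x]\ne\emptyset).$$
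Then $\Pi u^x=\Pi u-\Pi u(x)$ on $[0,x]$, and $\Pi u^x=0$ beyond $x+h$. Also $\max_j\omega_j(u^x)\le C\max_j\omega_j(u)$.

Let $v=(v^\circ)^x$. The functions $[a,v]$ and $[a^x,v^\circ]$ agree outside $(x,x+h]$. On that interval they are $O(\bar\xi/h)$, by Lemma 2.1 (i). Therefore
$$\mathcal E(a,v)=\mathcal E(a^x,v^\circ)+O(\bar\xi)=\Pi a^x(1)-\Pi a^x(0)+O(\bar\xi)=b(x)-b(0)+O(\bar\xi).$$
On the other hand, $\|v\|_j\le C/h$, so (6.5) and (6.6) give
$$\mathcal E(a,v)=L_a(v)=-\int_0^x(\mu-\bar F)\,dR+O(E),\qquad E\triangleq\bar\xi+\sum_j\xi_j^2.$$
Equate the two expressions and subtract their $G_0$-means in $x$. This gives $\|b-G_0b-B\|_\infty\le CE$.

It remains to bound $G_0b$. Since $V_j(1/w^a)\le C\inf_{J_j}e^b$,
$$1=\int\frac{d\mu}{w^a}=G_0e^b+\int\frac{d(\mu-\bar F)}{w^a}=[1+O(\bar\xi)]\,G_0e^b.$$
Thus $G_0b=-\log G_0e^B+O(E)$, provided that $\xi_0$ is small enough. As $G_0B=0$, Jensen's inequality and Hoeffding's lemma give $0\le\log G_0e^B\le\|B\|_\infty^2/2$. □

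## 7. Examples

### 7.1. Double truncation

Let $s=n$ and $nh^2\to\infty$. Let $w_i$ be proportional to the indicator of $[i/n-h/2,\,i/n+h/2]\cap[0,1]$, with the continuity convention of Section 2. Then $\mathbb G_n$ is the Efron–Petrosian estimator [6]. Counting the windows that contain a given point or pair of points verifies parts (ii)–(iv) of Assumption 1. Assumption 2 holds because both ends of the windows increase with $i$.

Suppose that $h\to0$. Uniformly in $y\in[h,1-h]$, we have $\bar w(y)g_0(y)\to1$ and
$$\int\Gamma(x,y)\,dx=\sum_i\lambda_i\mathrm{Cov}_{F_i}\big(X,1(X>y)\big)\sim h^2\int_0^1\frac{z(1-z)}2\,dz=\frac{h^2}{12}.$$
Multiply the identity in Lemma 2.1 (ii) by a continuous function of $x$ and integrate. This shows that $h^2\,dR$ converges weakly to $12\,dx$. Hence
$$\sigma_n^2(t)\sim\frac{12}{nh^2}\int_0^1K_t^2\,dx,\qquad n^{2/3}h^2\beta_n(t)\to12c_*\int_0^1K_t\Big(\frac{2g_0}{|g_0'|}\Big)^{1/3}dx.$$
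The last limit is strictly decreasing in $t$, so it vanishes at no more than one point.

For $g_0(x)\propto e^{-\alpha x}$ with mean $\mu_0$, the limit is $12c_*(2/\alpha)^{1/3}(\mu_0-t)$. If $n^{-1/3}\log^2n\le h\ll n^{-1/6}$, the NPMLE thus behaves to first order like a truncated exponential density with the inflated parameter $\alpha+12c_*(2/\alpha)^{1/3}\Delta_n$.

### 7.2. A growing number of samples

Take $s\ge4$ samples of equal size, with
$$w_i(x)\propto\Big(1-\frac s2\Big|x-\frac{i-1/2}s\Big|\Big)_+ .$$
These are translates of a Lipschitz log-concave kernel. The conditions on the weights in both assumptions hold with $h=4/s$.

For $s=o(n^{1/2})$, the Grenander-type estimator has error $O_p(n^{-1/3}+sn^{-1/2})$. Within this range, the NPMLE is equivalent to it if and only if $s=o(n^{1/6})$, and is consistent if and only if $s=o(n^{1/3})$. The NPMLE can therefore collapse although every sample has more than $\sqrt n$ observations.

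## 8. Discussion

The equivalence found in [2] survives for any number of samples as long as the resistance $h^{-2}$ is of smaller order than $n^{1/3}$. Beyond that point, for ordered weights, it is the NPMLE that fails. In [1, 2] the Grenander-type estimator serves as a starting value for an iteration that computes the NPMLE. With narrow windows, running this iteration to convergence can turn an efficient estimator into an inconsistent one.

Some questions remain open. The two thresholds contain no logarithmic factors, but the formula for the bias is proved only for $h\ge n^{-1/3}\log^2n$. When $nh^3$ has a finite positive limit, we have shown inconsistency without identifying a limit of $\hat g_n$. Finally, Assumption 2 enters only through Lemma 2.1 (iii), and we do not know whether the necessity statements hold without it.

## Appendix A: Proofs of auxiliary lemmas

*Proof of Lemma 3.3.* Let $T_1<\dots<T_n$ be the pooled observations, and $T_0=0$.

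Since $\bar w>0$, mass placed off the observations lowers the unrestricted likelihood. For masses $p_k$ at $T_k$, the log-likelihood is
$$\sum_k\log p_k-\sum_in_i\log\sum_kw_i(T_k)p_k .$$
It is concave in $(\log p_k)$. By (3.2), it is stationary at $p_k=1/[nw^{\tilde a}(T_k)]$.

If $p'$ is another maximizer, the equality case of Hölder's inequality shows that $p'_k/p_k$ is constant on each set $\{k:w_i(T_k)>0\}$. Consecutive observations are within $mh$ of each other. By Assumption 1 (iii) they lie in a common such set, so $p'=p$.

In the monotone problem, lowering $g$ between the observations increases $L_n$, and $L_n$ is scale invariant. So only step functions need be considered, with value $z_k>0$ on $(T_{k-1},T_k]$ and zero after $T_n$. The log-likelihood has the form above, with $p_k$ replaced by $z_k$ and $w_i(T_k)$ by $c_{ik}=\int_{T_{k-1}}^{T_k}w_i$. Since $\sum_i\lambda_ic_{ik}c_{i,k+1}>0$, the same argument gives uniqueness.

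For existence, fix $k<n$. Some observation $X_{il}>T_k$ must have $w_i(T_{k'})>0$ for some $k'\le k$. Otherwise doubling $p_1,\dots,p_k$ would lower no factor of the unrestricted likelihood, contrary to uniqueness. As $w_i$ is continuous at $T_{k'}$, we have $\int_0^{T_k}w_i>0$.

The factor of this observation in $L_n$ is at most $z_{k+1}/(z_k\int_0^{T_k}w_i)$. The factor of any observation $X_{i'l'}$ is at most $1/\int_0^{X_{i'l'}}w_{i'}<\infty$. Hence $L_n\to0$ as $\max_kz_k/z_{k+1}\to\infty$, and a maximizer exists.

By Grenander's theorem [8], applied after the change of variable $x\mapsto\int_0^xw^a$, the function $g^a$ is the unique maximizer of
$$\int\log g\,d\mathbb F_n-\int gw^a\,dx$$
over decreasing $g$. This criterion and $n^{-1}\log L_n$ are both concave in $(\log z_k)$ on the same convex cone. Their gradients agree at any $g$ with $\int w_ig=e^{a_i}$ for all $i$. Such a $g$ therefore maximizes one criterion if and only if it maximizes the other.

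Finally, (3.2) with $\mu=\mathbb M^a$ says exactly that $\int w_ig^a=e^{a_i}$ for all $i$ and $\int g^a=1$. The remaining assertions follow. □

*Proof of Lemma 3.5.* At most $Mnh$ observations contribute to $\nu$ on $J_j$. After symmetrization [19, Lemma 2.3.6] and conditioning on the data, $n\eta_j$ is controlled by the maximum modulus of a simple random walk with at most $Mnh$ steps. The inequalities of Lévy and Hoeffding give $\mathbb E\exp(cn\eta_j^2/h)\le C$. This proves (i) and, by a union bound, the first part of (iii).

For (ii), symmetrize again and use the inequalities of Doob and Khintchine. The expectation is at most $C_pn^{-p}\mathbb ES^{p/2}$, where $S$ is the number of observations in $[x-\ell,x+\ell]$. This is a sum of independent Bernoulli variables with mean at most $Cn\ell$. So $\mathbb ES^{p/2}\le C_p(n\ell)^{p/2}$.

The second part of (iii) follows from Bernstein's inequality and a union bound when $x,y\in n^{-1}\mathbb Z$. It extends to all $x,y$ because $\mathbb F_n$ is monotone and $\bar F$ has a bounded density. □

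*Proof of Lemma 3.6.* We use the classical localization argument of [17, 21]. For $x_y\triangleq x+n^{-1/3}y\in[0,1]$, let
$$U_x(y)=n^{2/3}\Big[\mathbb F_n(x_y)-\mathbb F_n(x)-g_0(x)\int_x^{x_y}\bar w\Big],\qquad \Theta_x(y)=\frac{n^{1/3}}{\bar w(x)}\int_x^{x_y}\bar w,$$
$$U_x^\circ(y)=n^{2/3}\bar w(x)\big[\mathbb G^\circ(x_y)-\mathbb G^\circ(x)-g_0(x)(x_y-x)\big].$$
At the origin, the least concave majorant of the curve $(\Theta_x,U_x)$ has value $n^{2/3}D^*(x)$ and left slope $n^{1/3}\bar w(x)[g^*(x)-g_0(x)]$. The majorant of $U_x^\circ$ has left slope $n^{1/3}\bar w(x)[g^\circ(x)-g_0(x)]$.

*Tightness.* Both processes have mean at most $-2cy^2$. Let $A=\sup_y\{\max(U_x(y),U_x^\circ(y))+cy^2\}$. Apply Lemma 3.5 (ii) with $p=8$ on the ranges $|y|\le2^k\sqrt z$. For $z\ge1$, this gives
$$\mathbb P(A>z)\le C\sum_{k\ge0}(2^k\sqrt z)^4(4^kz)^{-8}\le Cz^{-6}.$$
Since $0\le n^{2/3}D^*(x)\le A$, the moment bound in (i) follows.

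Now let $x=x_n$ satisfy $n^{1/3}\min(x,1-x)\to\infty$. By concavity, the left slope $S$ of the first majorant satisfies
$$|S|\le C\big(A+|U_x(1)|+|U_x(-1)|\big)=O_p(1).$$
At either end $y$ of the corresponding linear piece,
$$0\le U_x(y)-S\,\Theta_x(y)\le A-cy^2+C|S||y|.$$
So these ends are $O_p(1)$. The same argument applies to $U_x^\circ$, which completes the proof of (i).

*Weak convergence.* Let $nh^3\to\infty$. Pass to a subsequence on which $x_n\to x_\infty$ and $\bar w(x_n)\to w$. By Assumption 1 (iv), $\bar w(x_y)/\bar w(x)\to1$ locally uniformly in $y$. Hence $\Theta_x(y)\to y$. By Lemma 3.5 (ii), also $U_x-U_x^\circ\to0$ locally uniformly in probability.

For intervals $J,J'$ of length $O(n^{-1/3})$,
$$n^{4/3}\mathrm{Cov}(\nu(J),\nu(J'))=n^{1/3}\bar F(J\cap J')+O(n^{-1/3}/h).$$
Lindeberg's theorem gives convergence of the finite-dimensional distributions. Lemma 3.5 (ii) with $p=4$ gives asymptotic equicontinuity. Thus $U_x$ converges weakly, locally uniformly, to
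$$\sqrt{wg_0(x_\infty)}\,\mathbb B(y)-\tfrac12w|g_0'(x_\infty)|y^2 .$$
For two sequences with $n^{1/3}|x_n-x_n'|\to\infty$, the covariance formula shows that the limits are independent. If $h\to0$, the convergence is also joint with that of $Z_n(t)/\sigma_n(t)$ to an independent $Z$. Indeed,
$$\Big|\mathrm{Cov}\Big(\frac{Z_n(t)}{\sigma_n(t)},\,n^{2/3}\nu(J)\Big)\Big|\le\frac{Cn^{-1/3}\bar F(J)}{h\,\sigma_n(t)}=O(n^{-1/6}).$$

By tightness of the ends, the values and slopes at the origin are determined on a fixed compact interval, with probability arbitrarily close to one. The majorant of $\mathbb B(y)-y^2$ is almost surely differentiable at $0$, with slope distributed as $2\mathbb Y$ [9, 17]. The continuous mapping theorem and Brownian scaling now give (ii) and the first part of (iii). With the moment bound, they also show that
$$\Phi_n(x)\triangleq n^{2/3}D^*(x)-\gamma_n(x)$$
converges along the subsequence to a variable of mean zero.

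*Averaging.* Let $h\to0$. By the subsequence argument above, asymptotic independence and the fourth moment bound,
$$\sup\big\{|\mathbb E\,\Phi_n(x)\Phi_n(x')|:\ x,x'\in[h,1-h],\ |x-x'|\ge h\big\}\to0.$$
The measure $h^2|dR|$ has bounded total mass and gives mass $O(h)$ to every interval of length $h$. The remaining pairs $(x,x')$ therefore have product measure $O(h)$. Hence $\mathbb E\big(h^2\int K_t\Phi_n\,dR\big)^2\to0$, which is the second part of (iii). □
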